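# On Testing and Factoring Products of Sparse Polynomials in Small Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms for products of sparse polynomials over fields of characteristic $p$. Our running times are quasi-polynomial when $p$ is fixed, or polylogarithmic in the input size. Degrees are counted in unary and are otherwise unrestricted.

Our main result is a hitting set of size $S^{O(pk^2\log S)}$ for depth-4 circuits of size $S$ and top fan-in $k$. The circuits need not be multilinear, and their bottom fan-in is arbitrary. For small $p$ and $k$ this gives quasi-polynomial algorithms for sparsity testing and read-once testing of such circuits. In particular, in small characteristic we solve in quasi-polynomial time von zur Gathen's problem of deciding whether a product of sparse polynomials equals a given sparse polynomial.

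We also factor sparse polynomials of size $S$ over a finite field $\mathbb F$ of characteristic $p$ in deterministic time $S^{O(p\log S)}\cdot\mathrm{poly}(\log|\mathbb F|)$. The irreducible factors are returned as arithmetic circuits, together with their multiplicities.

Both results rest on the fact that, modulo a small power of $p$, a long initial segment of the series expansion of the inverse of a sparse polynomial has only quasi-polynomially many terms.

**Key words and phrases:** sparse polynomials, sparsity testing, identity testing, depth-4 circuits, factorization, positive characteristic

## 1 Introduction

The *sparsity testing* problem asks, for an arithmetic circuit $C$ and an integer $t$ written in unary, whether $C$ computes a polynomial with at most $t$ monomials. With randomness this is easy: interpolate a sparse candidate and compare it with $C$ at a random point. Interpolation can be done deterministically [18], so the difficulty lies in the comparison, which is a polynomial identity testing (PIT) problem.

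Shpilka and Volkovich [26] carried out such a comparison when the candidate is a read-once formula. They thereby reduced *read-once testing* (ROT) for a circuit class to PIT for a slightly larger class. They noted that no such connection is known in general, and singled out deterministic sparsity testing as an old question of von zur Gathen (see [15]).

The question is already hard for a product of sparse polynomials. Given sparse $f,g_1,\dots,g_m$, we want to know whether
$$f=g_1g_2\cdots g_m. \tag{1.1}$$
Multiplying out is not known to be efficient, since no good bound is known on the size of the partial products. Equation (1.1) is an identity of depth 4 and top fan-in 2. Known quasi-polynomial algorithms for depth-4 circuits with bounded top fan-in need a further restriction, such as multilinearity or a degree bound on the $g_i$. In this paper we remove all such restrictions when the characteristic is small.

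### 1.1 Our results

Let $S\ge\max(n,2)$. A polynomial in $\mathbb F[x_1,\dots,x_n]$ is *$S$-bounded* if it has at most $S$ monomials and total degree at most $S$. An *$S$-product* is a product of at most $S$ such polynomials, with repetitions allowed. By a $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $S$ we mean a sum of $k$ many $S$-products.

All constants in $O(\cdot)$ are absolute. Black boxes may be queried over extension fields, and over infinite fields we count field operations.

#### 1.1.1 Identity testing

**Theorem 1.1.** *Given a prime $p$ and positive integers $n,S,k,\delta$, one can construct deterministically, in time $(\delta+1)^{O(k)}S^{O(pk^2\log S)}$, a set $\mathcal H\subseteq\overline{\mathbb F}_p^{\,n}$ with the following property. Let $\mathbb F$ have characteristic $p$, and let $T_1,\dots,T_m$ be $S$-products over $\mathbb F$ of transcendence degree at most $k$. Then every nonzero $P\in\mathbb F[T_1,\dots,T_m]$ of degree at most $\delta$ in $x$ is nonzero at some point of $\mathcal H$.*

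There is no separability assumption. Taking $m=k$ and $\delta=S^2$ gives the following.

**Corollary 1.2.** *In characteristic $p$, the class of $\Sigma\Pi\Sigma\Pi(k)$ circuits of size $S$ has a deterministic black-box PIT algorithm with running time $S^{O(pk^2\log S)}$. In particular, (1.1) can be decided in time $S^{O(p\log S)}$ when all the polynomials are $S$-bounded and $m\le S$.*

#### 1.1.2 Sparsity testing and read-once testing

**Theorem 1.3.** *In characteristic $p$, given $t$ and black-box access to a $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $S$, one can decide deterministically whether its polynomial has at most $t$ monomials, and list them if so. The running time is $(S+t)^{O(pk^2\log(S+t))}$.*

A *preprocessed read-once formula* is a formula whose leaves are univariate polynomials in distinct variables. The next theorem removes, in small characteristic, the multilinearity hypothesis of [26, Theorem 1.9]. The running time becomes quasi-polynomial.

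**Theorem 1.4.** *In characteristic $p$, given black-box access to a $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $S$, one can decide deterministically whether its polynomial has a preprocessed read-once formula, and find one if so. The running time is $S^{O(pk^2\log S)}$.*

#### 1.1.3 Factoring

We can also find factorizations, and not only verify them.

**Theorem 1.5.** *Let $\mathbb F$ be a finite field of characteristic $p$. Given nonzero $S$-bounded polynomials $f_1,\dots,f_m$ over $\mathbb F$, with $m\le S$, one can compute deterministically, in time $S^{O(p\log S)}\cdot\mathrm{poly}(\log|\mathbb F|)$,*

- *arithmetic circuits over $\mathbb F$ for pairwise non-associate irreducible polynomials $h_1,\dots,h_\ell$, and*
- *integers $e_{ij}\ge0$ such that each $f_i$ is a scalar multiple of $\prod_jh_j^{e_{ij}}$.*

In particular, irreducibility, coprimality and divisibility of sparse polynomials over $\mathbb F$ can be decided within this time.

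Our results do not apply in characteristic zero, and they do not give polynomial time. Sparsity testing for general circuits, which contains general PIT, remains open. We also do not bound the number of monomials in the factors $h_j$.

### 1.2 Related work

For $\Sigma\Pi\Sigma\Pi(k)$ circuits with constant $k$, Saraf and Volkovich [24] gave a polynomial-time test in the multilinear case. Dutta, Dwivedi and Saxena [12] gave a quasi-polynomial test for constant bottom fan-in, in zero or large characteristic. For $k=3$ and constant bottom fan-in see [22, 14, 16]. Saha, Saptharishi and Saxena [23] solved (1.1) when the $g_i$ are sums of univariates, and Bisht and Volkovich [8] handled $k=2$ with bounded individual degrees. Without such restrictions, the lower bounds of Limaye, Srinivasan and Tavenas [20] give subexponential time in characteristic zero. We know of no published quasi-polynomial test for unrestricted instances of (1.1).

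Testing identities by preserving transcendence degree is due to Beecken, Mittmann and Saxena [2]. Agrawal, Saha, Saptharishi and Saxena [1] applied this method to products of linear forms. In small characteristic the Jacobian criterion behind the method fails. Chatterjee and Saptharishi [10] treat bounded inseparable degree. Mittmann, Saxena and Scheiblechner [21] found a $p$-adic replacement, the Witt–Jacobian criterion, and derived a hitting set with the sparsity in the exponent. Section 3 is a logarithmic variant of their criterion, for which we give a direct proof.

Von zur Gathen and Kaltofen [15] gave a randomized algorithm for factoring sparse polynomials, and Kaltofen [17] gave one that outputs circuits. The deterministic algorithm of Bhargava, Saraf and Volkovich [5] has the individual degree in the exponent of its running time. The recent work of Chuyoon and Shpilka [11] and of Bhattacharjee, Kothary, Rai and Saraf [6] also restricts the individual degree, of the input or of the factors sought. Over $\mathbb Q$, constant-depth circuits can be factored in deterministic subexponential time [7].

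### 1.3 Techniques

Let $g$ have $s$ monomials and let $N=p^\ell$. In characteristic $p$,
$$\frac1g=\frac{g^{N-1}}{g^N},\qquad g^{N-1}=\prod_{i<\ell}\bigl(g^{p^i}\bigr)^{p-1}. \tag{1.2}$$
The numerator has at most $s^{(p-1)\ell}$ monomials, and every exponent in the denominator is divisible by $N$. This identity is classical in the study of algebraic power series [13].

As in [1, 12], we use logarithmic derivatives to turn a product of many $g_i$ into a sum of fractions $\partial g_i/g_i$. By (1.2), the truncated expansion of this sum is quasi-polynomially sparse. Derivatives do not see $p$-th powers, so we work modulo $p^e$ with $e=O(k\log S)$, where the expansions are still sparse. We show that algebraic independence is witnessed by a single low-order coefficient of a determinant of such expansions. A monomial substitution then isolates that coefficient.

For factoring, a related identity expresses a truncated power series root of a sparse polynomial as an explicit sparse polynomial. It is a form of the commutation of residues with the Cartier operator, used for a different purpose in [9]. We group the roots into factors by linear algebra, following the recombination method of [3, 19]. The main new step is to find an expansion point at which no simple root collides with another root. This requires keeping certain denominators nonzero although we have no sparsity bound for them (Lemma 6.1).

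### 1.4 Organization

Section 2 collects basic tools, and Section 3 proves the independence criterion. Section 4 proves Theorem 1.1. Section 5 derives Theorems 1.3 and 1.4. Section 6, which does not use Sections 3–5, proves Theorem 1.5.

## 2 Preliminaries

We write $x^\alpha=\prod_jx_j^{\alpha_j}$ for $\alpha\in\mathbb Z^n$, and $\theta_j=x_j\,\partial/\partial x_j$. The *support* of a polynomial or series is its set of exponents. For $w\in\mathbb Z^n$ we write $t^w=(t^{w_1},\dots,t^{w_n})$ and call $w\cdot\alpha$ the *$w$-degree* of $x^\alpha$.

### 2.1 Weight vectors

We use the weights of Klivans and Spielman [18]. For an integer $B\ge1$, let $\pi\le2B$ be the least prime exceeding $B$, and put
$$\mathcal W(B)=\{(c^{j-1}\bmod\pi)_{j\le n}:0\le c<\pi\}.$$

**Lemma 2.1.** *Let $\Delta\subseteq[-B,B]^n$ be a set of nonzero integer vectors with $n|\Delta|\le B$. Then some $w\in\mathcal W(B)$ has $w\cdot\alpha\neq0$ for all $\alpha\in\Delta$.*

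*Proof.* For each $\alpha\in\Delta$, the polynomial $\sum_j\alpha_jc^{j-1}$ is nonzero modulo $\pi$, so it excludes fewer than $n$ values of $c$. ∎

### 2.2 Lifts

From here to the end of Section 4, $\mathbb F$ is algebraically closed of characteristic $p$. This loses no generality in Theorem 1.1.

Let $\mathcal O$ be the ring of Witt vectors of $\mathbb F$. We use only that it is a discrete valuation ring of characteristic zero, with maximal ideal $p\mathcal O$ and residue field $\mathbb F$ [25, Chapter II]. It appears in the analysis and not in the algorithms.

For $q=p^e$ put $\mathcal O_q=\mathcal O/q\mathcal O$. Let $A_q(x)$ be obtained from $\mathcal O_q[x]$ by inverting every polynomial that is nonzero modulo $p$. Thus $A_q(x)/(p)=\mathbb F(x)$. A *lift* is a preimage under reduction modulo $p$. A polynomial or series can always be lifted without changing its support.

For a ring $\Lambda$, put $\Lambda\langle\!\langle x\rangle\!\rangle=\Lambda((x_1))\cdots((x_n))$. Its elements are the series whose support is well ordered in the lexicographic order, with $x_n$ most significant. The least exponent of a series is its *leading exponent*.

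Since $p$ is nilpotent in $\mathcal O_q$, every element of $\mathcal O_q\langle\!\langle x\rangle\!\rangle$ that is nonzero modulo $p$ is a unit. So there is an expansion map $A_q(x)\to\mathcal O_q\langle\!\langle x\rangle\!\rangle$, and it commutes with each $\theta_j$.

### 2.3 Powers of sparse polynomials

**Lemma 2.2.** *Let $v\in\mathcal O[x^{\pm1}]$ have at most $s$ terms. The union of the supports of $v^i\bmod p^e$, over $0\le i<p^\ell$, has size at most $(s+1)^{p(\ell+e)}$.*

*Proof.* Let $\sigma$ denote the sum of base-$p$ digits. By Legendre's formula, the multinomial coefficient $\binom{i}{i_1,\dots,i_s}$ has $p$-adic valuation
$$\frac{\sigma(i_1)+\dots+\sigma(i_s)-\sigma(i)}{p-1}.$$
If it is nonzero modulo $p^e$, then $\sum_j\sigma(i_j)<(p-1)(\ell+e)$.

Encode such a tuple as a word. For each of the $\ell$ digit positions, write each index $j$ as many times as the corresponding digit of $i_j$, and then write a separator. Pad with separators to length $p(\ell+e)$. This is an injective encoding over an alphabet of size $s+1$. ∎

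### 2.4 Logarithmic Jacobians

Let $\mathcal A$ be $A_q(x)$ or $\Lambda\langle\!\langle x\rangle\!\rangle$. We use differential forms over $\mathcal A$ in the basis $dx_j/x_j$, with $df=\sum_j(\theta_jf)\,dx_j/x_j$. For units $U_1,\dots,U_n$ define
$$J(U)=\det\Bigl(\frac{\theta_jU_i}{U_i}\Bigr)_{i,j},\qquad\text{so that}\qquad\bigwedge_i\frac{dU_i}{U_i}=J(U)\bigwedge_j\frac{dx_j}{x_j}.$$

An element $f$ is *exact* if $f\in\theta_1\mathcal A+\dots+\theta_n\mathcal A$. Equivalently, the form $f\bigwedge_jdx_j/x_j$ is exact. Recall that $dU/U$ is closed, and that the wedge of an exact form with closed forms is exact.

**Lemma 2.3.** *Let $\mathcal A$ be $A_q(x)$ or $\mathcal O_q\langle\!\langle x\rangle\!\rangle$. If $U_i\equiv U_i'\pmod p$ are units, then $J(U)-J(U')$ is exact.*

*Proof.* We change one unit at a time. Write $U_i'=U_i(1+pa)$. Then $dU_i'/U_i'-dU_i/U_i=dV$, where
$$V=\sum_{l\ge1}(-1)^{l-1}\frac{p^l}{l}a^l.$$
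The numbers $p^l/l$ are $p$-integral and tend to $0$ $p$-adically, so this is a finite sum modulo $q$. Wedging $dV$ with the other closed forms gives an exact form. ∎

**Definition 2.4.** An exponent $\alpha$ is *defective* for a series over $\mathcal O_q$ if the coefficient of $x^\alpha$ is not in $\gcd(\alpha_1,\dots,\alpha_n,q)\,\mathcal O_q$.

Since $\theta_jx^\alpha=\alpha_jx^\alpha$, we have the following.

**Observation 2.5.** An exact element of $\mathcal O_q\langle\!\langle x\rangle\!\rangle$ has no defective exponent. A Laurent polynomial with no defective exponent equals $\sum_j\theta_j\Psi_j$ for some Laurent polynomials $\Psi_j$.

## 3 A criterion for algebraic independence

In this section $T_1,\dots,T_n\in\mathbb F[x_1,\dots,x_n]$ are nonzero, and $\tilde T_1,\dots,\tilde T_n$ are lifts to $A_q(x)$. By Lemma 2.3, whether $J(\tilde T)$ is exact does not depend on the lifts.

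### 3.1 Dependent polynomials

**Lemma 3.1.** *If $T_1,\dots,T_n$ are algebraically dependent, then $J(\tilde T)$ is exact in $A_q(x)$ for every $q=p^e$.*

*Proof.* Since $\mathbb F$ is perfect, we can write $\mathbb F(T)=\mathbb F(u_1,\dots,u_r)(z)$, where $r<n$, the $u_i$ are algebraically independent, and $z$ has a separable minimal polynomial $\mu$ over $\mathbb F(u)$.

Choose lifts $\tilde u_i\in A_q(x)$. As the $u_i$ are independent, $y_i\mapsto\tilde u_i$ defines a homomorphism $A_q(y_1,\dots,y_r)\to A_q(x)$. Call its image $\mathcal B$, and lift $\mu$ to $\tilde\mu\in\mathcal B[Z]$. By Hensel's lemma, $z$ lifts to a root $\tilde z\in A_q(x)$ of $\tilde\mu$, and $\tilde\mu'(\tilde z)$ is a unit. Differentiating $\tilde\mu(\tilde z)=0$ shows that $d\tilde z$ lies in the $A_q(x)$-span of $d\tilde u_1,\dots,d\tilde u_r$.

Each $T_i$ has a lift in $\mathcal B[\tilde z]$. For these lifts, all $n$ forms $d\tilde T_i$ lie in a module generated by $r<n$ forms. Their wedge is zero, and Lemma 2.3 completes the proof. ∎

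### 3.2 Independent polynomials

For the converse we first find coordinates in which the leading exponents of the $T_i$ are linearly independent.

**Lemma 3.2.** *Suppose $T_1,\dots,T_n$ are algebraically independent. Then there is an $\mathbb F$-embedding $\iota:\mathbb F(x)\to\mathbb F\langle\!\langle t_1,\dots,t_n\rangle\!\rangle$ such that the leading exponents $a_i$ of the $\iota(T_i)$ satisfy*
$$0<\det(a_1,\dots,a_n)\le\prod_i\deg T_i.$$

*Proof.* We first recall why $\Delta=[\mathbb F(x):\mathbb F(T)]$ is at most $\prod_i\deg T_i$. Take a basis $b_1,\dots,b_\Delta$ consisting of monomials. The polynomials $b_lT^\alpha$ with $\sum_i\alpha_i\deg T_i\le M$ are linearly independent over $\mathbb F$, and their degrees exceed $M$ by at most a constant. Comparing dimensions as $M\to\infty$ gives the bound.

Let $L$ be a compositum of $\mathbb F(x)$ and $E=\mathbb F\langle\!\langle T_1,\dots,T_n\rangle\!\rangle$ over $\mathbb F(T)$. Then $[L:E]\le\Delta$. It suffices to prove the following claim by induction on $n$: every finite extension $L$ of $E$ is $\mathbb F$-isomorphic to $\mathbb F\langle\!\langle t_1,\dots,t_n\rangle\!\rangle$, in such a way that the leading exponents of the $T_i$ form a triangular matrix with positive diagonal and determinant at most $[L:E]$.

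For $n=0$ this holds because $\mathbb F$ is algebraically closed. Otherwise write $E=E'((T_n))$. The field $L$ is complete for a discrete valuation. Its residue field $L'$ and ramification index $\epsilon$ satisfy $\epsilon\,[L':E']\le[L:E]$. By the structure theorem for such fields [25, Chapter II], $L\cong L'((t_n))$.

This isomorphism fixes $\mathbb F$. Indeed, for every $j$, the difference between $c\in\mathbb F$ and its representative in the coefficient field is the $p^j$-th power of an element of positive valuation. So the difference is zero.

Now apply the induction hypothesis to $L'/E'$. For $i<n$, the element $T_i$ has $t_n$-order zero, and its constant coefficient is its residue in $L'$. The element $T_n$ has $t_n$-order $\epsilon$. The claim follows. ∎

**Lemma 3.3.** *If $T_1,\dots,T_n$ are algebraically independent and $q>\prod_i\deg T_i$, then $J(\tilde T)$ is not exact in $A_q(x)$.*

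*Proof.* Take $\iota$ from Lemma 3.2, and lift each $\iota(x_j)$ to $\mathcal O_q\langle\!\langle t\rangle\!\rangle$. Substituting these lifts sends every polynomial that is nonzero modulo $p$ to a unit. We obtain a homomorphism $\tilde\iota:A_q(x)\to\mathcal O_q\langle\!\langle t\rangle\!\rangle$. By the chain rule it extends to forms and commutes with $d$.

Suppose $J(\tilde T)$ is exact. Then $J(\tilde\iota\tilde T)$, formed in the variables $t$, is exact. Let $U_i\in\mathcal O\langle\!\langle t\rangle\!\rangle$ be a lift of $\iota(T_i)$ with the same support. Then
$$U_i=c_it^{a_i}(1+v_i),$$
where $c_i$ is a unit of $\mathcal O$ and all exponents of $v_i$ are lexicographically positive. In particular $U_i$ is a unit. By Lemma 2.3, $J(U)\bmod q$ is exact, so the constant term of $J(U)$ is divisible by $q$.

We compute this constant term over $\mathcal O[1/p]$, as in Jacobi's residue formula. There $\log(1+v_i)$ is a well-defined iterated Laurent series (see [28]), and
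$$\frac{dU_i}{U_i}=\sum_ja_{ij}\frac{dt_j}{t_j}+d\log(1+v_i).$$
Hence $J(U)$ differs from $\det(a_{ij})$ by an exact series, and its constant term is $\det(a_{ij})$. This integer lies strictly between $0$ and $q$, a contradiction. ∎

## 4 Identity testing

For $I\subseteq\{1,\dots,n\}$ and $w,w'\in\mathbb N^n$, define the substitution
$$\varphi_{I,w,w'}(x_j)=\begin{cases}z_j\,t^{w'_j}u^{w_j}&j\in I,\\ t^{w'_j}u^{w_j}&j\notin I.\end{cases}$$

**Lemma 4.1.** *There is an absolute integer constant $c$ such that the following holds with $B_1=S^{cpk^2\lceil\log S\rceil}$. Let $T_1,\dots,T_r$ be algebraically independent $S$-products, with $1\le r\le k$. Then there are a set $I$ of size $r$ and vectors $w\in\mathcal W(S^5)$, $w'\in\mathcal W(B_1)$ such that the polynomials $\varphi_{I,w,w'}(T_i)$ are algebraically independent.*

*Proof.* Choose $I$ so that $T_1,\dots,T_r$ and the $x_j$ with $j\notin I$ form a transcendence basis of $\mathbb F(x)$. Let $q=p^e$ be the least power of $p$ exceeding $S^{2r}$. Write $T_i=\prod_lg_{il}$, lift each $g_{il}$ without changing its support, and put $\tilde T_i=\prod_l\tilde g_{il}$. By Lemma 3.3,
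$$\Omega=\det\Bigl(\frac{\theta_j\tilde T_i}{\tilde T_i}\Bigr)_{i\le r,\ j\in I}$$
is not exact in $A_q(x)$.

**Expanding $\Omega$.** Since $r\le n\le S$, there are at most $S^2$ polynomials $g_{il}$. By Lemma 2.1, some $w\in\mathcal W(S^5)$ is injective on each of their supports. Factoring out the term of least $w$-degree gives
$$\tilde g_{il}=c_{il}x^{a_{il}}(1-v_{il}),$$
where $v_{il}$ is a Laurent polynomial with fewer than $S$ terms, each of $w$-degree between $1$ and $2S^6$. Therefore
$$\frac{\theta_j\tilde T_i}{\tilde T_i}=\sum_l\Bigl((a_{il})_j-(\theta_jv_{il})\sum_{b\ge0}v_{il}^{\,b}\Bigr). \tag{4.1}$$
This expands $\Omega$ as a series in nonnegative $w$-degrees, with finitely many terms in each degree.

**Finding a witness of low degree.** Put $B=2S^8q^2$. We claim that this series has a defective exponent of $w$-degree at most $B$.

Let $E=\prod_{i,l}(1-v_{il})$. Clearing denominators row by row shows that $E$ and $E\Omega$ are Laurent polynomials with $w$-degrees in $[0,2S^8]$. So $\Psi=E^{q^2}\Omega$ is a Laurent polynomial with $w$-degrees in $[0,B]$.

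Over $\mathcal O$, each $\theta_j(E^{q^2})$ is divisible by $q^2$. Hence the coefficient of $x^\beta$ in $E^{q^2}$ is divisible by $q$ unless $q$ divides every $\beta_j$. Adding a vector that is divisible by $q$ to an exponent $\alpha$ does not change $\gcd(\alpha_1,\dots,\alpha_n,q)$.

If the claim were false, $\Psi$ would therefore have no defective exponent. Observation 2.5 would give $\Psi=\sum_j\theta_j\Psi_j$. Since $\theta_j(E^{q^2})=0$ modulo $q$, we would get
$$\Omega=\sum_j\theta_j\bigl(\Psi_j/E^{q^2}\bigr)$$
in $A_q(x)$, a contradiction. Fix a defective exponent $\alpha$ with $w\cdot\alpha\le B$.

**Isolating the witness.** Let $\mathcal E$ be the set of exponents of $w$-degree at most $B$ in the expansion of $\Omega$. Only the powers $v_{il}^{\,b}$ with $b\le B$ contribute to these terms. Let $\ell$ be least with $p^\ell>B$, so that $\ell+e=O(r\log S)$.

By (4.1) and Lemma 2.2, the entries in one row of the determinant together have at most $S(S+1)^{p(\ell+e)+1}$ exponents of $w$-degree at most $B$. Hence
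$$|\mathcal E|\le\bigl(S(S+1)^{p(\ell+e)+1}\bigr)^r=S^{O(pr^2\log S)}.$$
Each member of $\mathcal E$ is a sum of at most $B$ exponents of the $v_{il}$, so its entries have absolute value at most $SB$. For large enough $c$, Lemma 2.1 gives $w'\in\mathcal W(B_1)$ with $w'\cdot\alpha\ne w'\cdot\alpha'$ for all $\alpha'\in\mathcal E\setminus\{\alpha\}$.

**Applying the criterion again.** Let $\varphi=\varphi_{I,w,w'}$. Each $\varphi(T_i)$ is nonzero, by the choice of $w$. For $j\in I$, the substitution carries $\theta_j$ to $z_j\,\partial/\partial z_j$. So, in the $r+2$ variables $(z_I,t,u)$,
$$J(\varphi\tilde T_1,\dots,\varphi\tilde T_r,t,u)=\varphi(\Omega).$$

Every term of $\varphi(v_{il})$ has positive degree in $u$. Thus the expansion of $\varphi(\Omega)$ in $\mathcal O_q\langle\!\langle z_I,t,u\rangle\!\rangle$ is obtained by applying $\varphi$ termwise to the expansion of $\Omega$. By the choice of $w'$, its coefficient at the exponent $(\alpha_I,\,w'\cdot\alpha,\,w\cdot\alpha)$ is the coefficient of $x^\alpha$ in $\Omega$.

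All entries of this exponent are multiples of $\gcd(\alpha_1,\dots,\alpha_n,q)$, so it is defective. By Observation 2.5, $\varphi(\Omega)$ is not exact. By Lemma 3.1, the polynomials $\varphi T_1,\dots,\varphi T_r,t,u$ are algebraically independent. ∎

*Proof of Theorem 1.1.* Let $r\le k$ be the transcendence degree of $T_1,\dots,T_m$. If $r=0$ then $P$ is constant. Otherwise apply Lemma 4.1 to a transcendence basis chosen among the $T_i$.

The domain $\mathbb F[T_1,\dots,T_m]$ and its image under $\varphi$ both have dimension $r$. A quotient by a nonzero prime ideal would have smaller dimension. So $\varphi$ is injective on this domain, and $\varphi(P)\ne0$.

The polynomial $\varphi(P)$ has degree at most $\delta$ in each $z_j$, and degree at most $2B_1\delta$ in each of $t$ and $u$. It is therefore nonzero somewhere on any grid with $\delta+1$ values for each $z_j$ and $2B_1\delta+1$ values for each of $t$ and $u$. Choose these values in the smallest extension of $\mathbb F_p$ that is large enough.

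Let $\mathcal H$ be the union of the images of the grids, over all $|I|\le k$, $w\in\mathcal W(S^5)$ and $w'\in\mathcal W(B_1)$. It has size $(\delta+1)^{k+2}S^{O(pk^2\log S)}$, and it can be listed in time polynomial in this bound. ∎

## 5 Sparsity testing and read-once testing

We follow the scheme of [26]: construct a candidate and then verify it.

*Proof of Theorem 1.3.* The input polynomial $P$ has degree at most $S^2$. For each $w\in\mathcal W(\max(S^2,nt^2))$, interpolate the univariate polynomial $P(u^w)$. For each $j$, also interpolate the bivariate polynomial obtained by using $zu^{w_j}$ in place of $u^{w_j}$.

If $P$ has at most $t$ monomials, then some $w$ is injective on its support. For this $w$, each term $cx^\alpha$ of $P$ appears as $cu^{w\cdot\alpha}$ in the univariate polynomial and as $cz^{\alpha_j}u^{w\cdot\alpha}$ in the $j$-th bivariate polynomial. So $P$ can be read off.

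For every $w$ whose data have this form, and describe a polynomial $Q$ with at most $t$ terms and degree at most $S^2$, test whether $P-Q=0$. This is an instance of Corollary 1.2 with top fan-in $k+1$ and size $\max(S^2,t)$. Output $Q$ if some test succeeds, and reject otherwise. ∎

*Proof of Theorem 1.4.* Our circuit class is closed under substituting constants for variables. By [26, Theorem 1.5], black-box ROT for the class reduces in deterministic polynomial time to black-box PIT for expressions $C_1+C_2+C_3C_4$. Here each $C_i$ has the form $aC+b$, with $C$ in the class and $a,b$ constants. Such an expression is a polynomial in at most $4k$ many $S$-products, and its degree in $x$ is at most $2S^2$. Apply Theorem 1.1. ∎

## 6 Factoring sparse polynomials

In this section $\mathbb F$ is finite, $R=\overline{\mathbb F}[x_1^{\pm1},\dots,x_n^{\pm1}]$, and $K=\overline{\mathbb F}(x)$. For a power $N$ of $p$ we have
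$$K=\bigoplus_{r\in(\mathbb Z/N)^n}x^rK^N,$$
where $K^N$ is the subfield of $N$-th powers. The *$N$-support* of $\rho\in K$ is the set of classes $r$ in which its component is nonzero. The components of an element of $R$ lie in $R$.

### 6.1 Keeping a denominator nonzero

A rational function can have a small $N$-support and a dense denominator, as $\sum_j1/(1+x_j)$ does. We show that its denominator is nevertheless easy to keep nonzero.

**Lemma 6.1.** *Let $\rho=a/b$, where $a,b\in R$ are coprime and any two exponents of $b$ differ by a vector in $[-B,B]^n$. Let $\Sigma$ contain the $N$-support of $\rho$. Suppose that $w\cdot\gamma\ne0$ for every nonzero $\gamma\in[-B,B]^n$ whose class modulo $N$ lies in $\Sigma-\Sigma$. Then $b(t^w)\ne0$.*

*Proof.* We may assume $a\ne0$. Let $a^*,b^*\in R[u]$ be obtained by substituting $x_ju^{w_j}$ for $x_j$ and dividing each result by its lowest power of $u$. They are coprime, because the substitution is an automorphism of $R[u^{\pm1}]$. The constant term $b_0$ of $b^*$ is the part of $b$ of least $w$-degree. It suffices to show that $b_0$ is a single term.

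Expand $a^*/b^*=\sum_{i\ge0}\rho_iu^i$ in $K[[u]]$. Each $\rho_i$ has its $N$-support in $\Sigma$. To see this, apply the substitution to $\rho=\sum_{r\in\Sigma}x^r\sigma_r^N$, and note that the $N$-th power of a series over $K$ has coefficients in $K^N$.

We show by induction that $\rho_i\in R$. The induction hypothesis and the equation $b^*\sum_i\rho_iu^i=a^*$ give $b_0\rho_i\in R$. Write $b_0=\sum_\beta c_\beta x^\beta$ with all $c_\beta\ne0$, and let $\rho_{i,r}$ be the components of $\rho_i$.

The classes $\beta+r$, for $r\in\Sigma$, are distinct for distinct pairs $(\beta,r)$. Indeed, a collision gives a vector $\gamma=\beta-\beta'$ with $w\cdot\gamma=0$ whose class lies in $\Sigma-\Sigma$, and so $\gamma=0$. Thus each $c_\beta x^\beta\rho_{i,r}$ is a component of $b_0\rho_i$ and lies in $R$. Hence $\rho_i\in R$.

We finish with the classical argument for Fatou's lemma on rational series. There are $U,V\in R[u]$ with $Ua^*+Vb^*=c\in R\setminus\{0\}$. Then
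$$b^*Z=c,\qquad\text{where } Z=U\,a^*/b^*+V\in R[[u]].$$
Let $\pi$ be a prime factor of $c$. It does not divide $b^*$, since it would then also divide $a^*=b^*\sum_i\rho_iu^i$. As $(R/\pi)[[u]]$ is a domain, $\pi$ divides $Z$. Cancelling the prime factors of $c$ one at a time, we find that $b^*$ is a unit of $R[[u]]$. So $b_0$ is a unit of $R$, that is, a single term. ∎

### 6.2 A formula for roots

Primes denote derivatives with respect to $y$.

**Lemma 6.2.** *Let $G,C\in R[y]$, and let $\beta$ be a root of $G$ in an extension of $K$. Write $C\,G'\,G^{N-1}=\sum_ie_iy^i$. Then*
$$C(\beta)\,G'(\beta)^N=\sum_{i\ge0}e_{iN+N-1}\,\beta^{iN}.$$

*Proof.* Write $G=(y-\beta)U$, so that $U(\beta)=G'(\beta)$. Modulo $(y-\beta)^N=y^N-\beta^N$,
$$C\,G'\,G^{N-1}\equiv(y-\beta)^{N-1}\,C(\beta)\,G'(\beta)^N.$$
Compare the coefficients of $y^{N-1}$ in the remainders. ∎

Until the end of Section 6.4 we fix a monic $G\in R[y]$ with at most $S$ terms, $y$-degree at most $D$, and $x$-exponents in $[-D,D]^n$, where $D\ge n$. Let $N$ be the least power of $p$ exceeding $8D^3$, and put
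$$M=S^{2(p-1)\log_pN}.$$
By (1.2), $(GG')^{N-1}$ has at most $M$ terms.

Let $\beta_1,\dots,\beta_\nu$ be the simple roots of $G$. They are separable over $K$, and this set of roots is closed under conjugation. Since $R$ is integrally closed, the product of $y-\beta_i$ over any conjugacy class lies in $R[y]$.

To bound degrees, for $z$ algebraic over $K$ let $|z|\ge0$ be its largest pole order at $x_j=0$ or $x_j=\infty$. The maximum is over all $j$ and all extensions of these valuations to $\overline K$. Then
$$|z+z'|\le\max(|z|,|z'|),\qquad |zz'|\le|z|+|z'|.$$
For $z\in R$, the number $|z|$ is the largest absolute value of an entry of an exponent of $z$. Since $G$ is monic, $|\beta_i|\le D$, and hence $|G'(\beta_i)|\le D^2$.

### 6.3 Finding an expansion point

Let $a\in(\overline{\mathbb F}^*)^n$. Each simple root of $G(a,y)$ lifts to a simple root of $G$ in $\overline{\mathbb F}[[x-a]]$. So $G(a,y)$ has at most $\nu$ simple roots. We call $a$ *good* if it has exactly $\nu$.

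**Lemma 6.3.** *Let $B_2=\max(4D^3,nM^2)$. There is $w\in\mathcal W(B_2)$ such that $\tau^w$ is good for all but at most $8D^5B_2$ values $\tau\in\overline{\mathbb F}^*$.*

*Proof.* We may assume $\nu>0$. For $j\ge0$ define
$$\rho_j=\sum_{l\le\nu}\frac{\beta_l^{\,j}}{G'(\beta_l)^2}\in K.$$
Apply Lemma 6.2 with $C=y^j(G')^{N-2}$, divide by $G'(\beta_l)^{2N}$, and sum over $l$. This gives
$$\rho_j=\sum_ie_{iN+N-1}\,\rho_i^{\,N},$$
where the $e_i$ are the coefficients of $y^j(GG')^{N-1}$. So all the $\rho_j$ have their $N$-supports in one set $\Sigma$ of size at most $M$.

The reduced denominator $b_j$ of $\rho_j$ divides $\prod_lG'(\beta_l)^2\in R$, whose exponents lie in $[-2D^3,2D^3]^n$. So any two exponents of $b_j$ differ by a vector in $[-4D^3,4D^3]^n$. The vectors in this box are distinct modulo $N$, and hence at most $M^2$ of them lie in $\Sigma-\Sigma$.

By Lemmas 2.1 and 6.1, some $w\in\mathcal W(B_2)$ has $b_j(t^w)\ne0$ for all $j$. Each $b_j(t^w)$ has at most $8D^4B_2$ nonzero roots. It remains to show that $a$ is good whenever $b_j(a)\ne0$ for all $j<\nu$.

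Put $H=\prod_l(y-\beta_l)$ and $G=HU$, with $H,U\in R[y]$. Write
$$\frac{H(y)-H(z)}{y-z}=\sum_{j<\nu}H_j(y)z^j,$$
and let $Z=\sum_{j<\nu}\rho_jH_j$. For each $l$,
$$Z(\beta_l)=\frac{H'(\beta_l)}{G'(\beta_l)^2}=\frac1{U(\beta_l)G'(\beta_l)}.$$
Thus $ZUG'\equiv1\pmod H$. The coefficients of $Z$ are defined at $a$ and $H$ is monic, so this congruence specializes to $x=a$. It shows that every root of $H(a,y)$ is a simple root of $G(a,y)$. These $\nu$ roots are in particular distinct, so $a$ is good. ∎

### 6.4 Grouping the roots

Fix a good point $a$, and regard the $\beta_i$ as elements of $\overline{\mathbb F}[[x-a]]$. Let $\mathfrak a$ be the ideal generated by the elements $(x_j-a_j)^N=x_j^N-a_j^N$. Modulo $\mathfrak a$, every series equals a unique Laurent polynomial with exponents in $(-N/2,N/2]^n$. We call it the *normal form* of the series.

Every series $z$ satisfies $z^N\equiv z(a)^N\pmod{\mathfrak a}$. With $\eta_i=\beta_i(a)$, Lemma 6.2 therefore gives
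$$C(\beta_i)\equiv G'(a,\eta_i)^{-N}\sum_{l\ge0}e_{lN+N-1}(x)\,\eta_i^{\,lN}\pmod{\mathfrak a}. \tag{6.1}$$
So we can compute the normal form of $C(\beta_i)$ from $\eta_i$ by multiplying out $CG'G^{N-1}$, using (1.2).

**Lemma 6.4.** *Let $C\in R[y]$ have $y$-degree at most $D$ and $x$-exponents in $[-2D^2,2D^2]^n$. If $C(\beta_i)\in\mathfrak a$, then $C(\beta_i)=0$.*

*Proof.* Let $z$ be the product of the $C(\beta_l)$ over the conjugates $\beta_l$ of $\beta_i$. Then $z\in R$ and $|z|\le3D^3<N/2$, so $z$ is its own normal form. Also $z\in\mathfrak a$, and hence $z=0$. So $C$ vanishes at some conjugate of $\beta_i$, and therefore at $\beta_i$. ∎

**Lemma 6.5.** *A vector $c\in\overline{\mathbb F}^{\,\nu}$ is constant on the conjugacy classes of the $\beta_i$ over $K$ if and only if, for each $0\le j<D$, the normal form of $\sigma_j=\sum_ic_i\beta_i^{\,j}$ has all its exponents in $[-D^2,D^2]^n$.*

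*Proof.* If $c$ is constant on conjugacy classes, then $\sigma_j\in R$ and $|\sigma_j|\le D^2$.

Conversely, suppose the normal forms $\bar\sigma_j$ have the stated property. Write
$$\frac{G(y)-G(z)}{y-z}=\sum_{j<D}G_j(y)z^j.$$
Then $\sum_j\sigma_jG_j(\beta_i)=c_iG'(\beta_i)$. Put $V=\sum_j\bar\sigma_jG_j\in R[y]$. Lemma 6.4, applied to $V-c_iG'$, shows that $c_i=V(\beta_i)/G'(\beta_i)$ for every $i$. Conjugation over $K$ fixes $V$, $G'$ and the constants $c_i$. So conjugate roots have equal values of $c$. ∎

Suppose now that $G$ and $a$ are defined over a finite field $\mathbb F'$. Let $\psi_1,\dots,\psi_r$ be the irreducible factors of multiplicity one of $G(a,y)$ over $\mathbb F'$. They partition the $\eta_i$, and hence the $\beta_i$, into orbits of $\mathrm{Gal}(\overline{\mathbb F}/\mathbb F')$. A set of simple roots is the root set of a factor of $G$ over $\mathbb F'$ exactly when it is both a union of these orbits and a union of conjugacy classes over $K$.

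Restrict Lemma 6.5 to vectors that are constant on the orbits. This gives a linear system over $\mathbb F'$ with one unknown for each $\psi_l$. Its coefficients come from (6.1), by taking traces from $\mathbb F'[y]/(\psi_l)$ to $\mathbb F'$. We conclude the following.

**Corollary 6.6.** *Two polynomials $\psi_l,\psi_{l'}$ come from the same irreducible factor of $G$ over $\mathbb F'$ if and only if their unknowns are equal in every solution of this system.*

### 6.5 Reduction to simple roots

Write $\partial_j=\partial/\partial x_j$. An irreducible polynomial $h$ *belongs to* a pair $(g,j)$ if $h\mid g$ and $h\nmid\partial_jg$.

**Lemma 6.7.** *Given a nonzero $S$-bounded $f$, one can list in time $\mathrm{poly}(S,p,\log|\mathbb F|)$ pairs $(g,j)$, with $g$ nonzero and $S$-bounded, such that every irreducible factor of $f$ belongs to one of them.*

*Proof.* For each $p^i\le S$, write
$$f=\sum_{r\in[0,p^i)^n}x^rf_r^{\,p^i}.$$
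At most $S$ of the $f_r$ are nonzero. List all pairs $(\partial_j^{\,l}f_r,\,j)$ with $0\le l\le p-2$ whose first entry is nonzero.

Let $h$ have multiplicity $e\ge1$ in $f$. Choose $i$ with $p^i\le e<p^{i+1}$, and put $e'=\lfloor e/p^i\rfloor$. By uniqueness of the decomposition, $h^{e'}$ divides every $f_r$. Some $f_r$ is not divisible by $h^{e'+1}$, since $(e'+1)p^i>e$.

As $\mathbb F$ is perfect and $h$ is irreducible, $\partial_jh\ne0$ for some $j$. For this $j$, applying $\partial_j$ lowers any multiplicity of $h$ between $1$ and $p-1$ by exactly one. So $h$ belongs to $(\partial_j^{\,e'-1}f_r,\,j)$. ∎

For a pair $(g,j)$, choose $w_0\in\mathcal W(S^3)$ that is injective on the support of $g$. Let $w$ be $p(S+1)w_0$ plus the $j$-th unit vector. Then $w$ is also injective on this support. For $C\in\mathbb F[x]$ put
$$C^\sharp=C(x_1y^{w_1},\dots,x_ny^{w_n}).$$
Let $G$ be $g^\sharp$ divided by its lowest power of $y$ and by its leading coefficient in $y$, which is a single term. Then $G$ satisfies the assumptions of Section 6.2 with $D=4pS^5$.

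The substitution is an automorphism of $\mathbb F[x^{\pm1},y^{\pm1}]$. So the irreducible factors $h$ of $g$ other than variables correspond to the monic irreducible factors $H$ of $G$.

Let $\beta$ be a root of $H$, and note that $\beta\ne0$. Then $h\mid C$ if and only if $C^\sharp(\beta)=0$. Since $w$ is the $j$-th unit vector modulo $p$, we have
$$y\,\partial_y\,g^\sharp=(\theta_jg)^\sharp.$$
So $\beta$ is a simple root of $G$ exactly when $h$ belongs to $(g,j)$. In that case, the multiplicity of $h$ in a nonzero $C$ is the least $\mu$ for which the $\mu$-th Hasse derivative of $C^\sharp$ with respect to $y$ is nonzero at $\beta$.

### 6.6 Proof of Theorem 1.5

We work over an extension $\mathbb F'$ of $\mathbb F$ whose degree is the least prime exceeding both $S$ and $\log_2(8D^5B_2+2)$. An irreducible polynomial over $\mathbb F$ of degree at most $S$ has at most $S$ absolutely irreducible factors, and Frobenius permutes them cyclically. It therefore stays irreducible over $\mathbb F'$.

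We can construct $\mathbb F'$ by Shoup's algorithm [27] and factor univariate polynomials over it by Berlekamp's algorithm [4]. Both are deterministic and take time polynomial in $p$, the degrees and $\log|\mathbb F|$.

---

**Algorithm 1** Factor sparse polynomials

**Input:** nonzero $S$-bounded polynomials $f_1,\dots,f_m$.

**Output:** circuits for their irreducible factors, with multiplicities.

1. Read off the multiplicity of each variable in each $f_i$.
2. Concatenate the lists of Lemma 6.7 for $f_1,\dots,f_m$. Carry out Steps 3–6 for each pair $(g,j)$ in turn.
3. Form $G$. Consider the points $\tau^{w'}$, with $w'\in\mathcal W(B_2)$ and $\tau$ ranging over $8D^5B_2+1$ nonzero elements of $\mathbb F'$. Among them choose $a$ to maximize the number of simple roots of $G(a,y)$.
4. Factor $G(a,y)$. Use Corollary 6.6 to find $H(a,y)$ for each irreducible factor $H$ of $G$ whose roots are simple in $G$.
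5. For each corresponding $h$, use (6.1) and Lemma 6.4 to find its multiplicity in every $f_i$, and to test whether it belongs to an earlier pair. Discard $h$ if it belongs to an earlier pair or divides no $f_i$.
6. Output a circuit for each remaining $h$, with its multiplicities.

---

**Correctness.** By Lemma 6.3, the point chosen in Step 3 is good. By Section 6.5 and Corollary 6.6, Step 4 finds exactly the irreducible polynomials, other than variables, that belong to $(g,j)$.

Each test in Step 5 asks whether some $C^\sharp$, or a Hasse derivative of it, vanishes at a root of $H$, where $C$ is $S$-bounded. These polynomials meet the bounds of Lemma 6.4. The test is carried out in $\mathbb F'[y]/(\psi)$, for any irreducible factor $\psi$ of $H(a,y)$. By Lemma 6.7, every irreducible factor of an input is output exactly once.

**Constructing the circuits.** We use Hensel lifting, as in [17]. Write $G=HU$, and let $G_{[i]},H_{[i]},U_{[i]}$ be the homogeneous parts of degree $i$ in $x-a$. The polynomials $H_{[0]},U_{[0]}\in\mathbb F'[y]$ are known and coprime. For $i\ge1$,
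$$H_{[i]}U_{[0]}+H_{[0]}U_{[i]}=G_{[i]}-\sum_{0<l<i}H_{[l]}U_{[i-l]},\qquad\deg_yH_{[i]}<\deg_yH_{[0]}.$$
So the coefficients of $H_{[i]}$ and $U_{[i]}$ are fixed $\mathbb F'$-linear combinations of the coefficients of the right-hand side. This gives polynomial-size circuits for the expansion of $H(x,1)$ to any polynomially bounded order.

Normalize $h$ so that its term of largest $w$-degree has coefficient $1$. Then
$$(x_1\cdots x_n)^S\,H(x,1)=x^\gamma h$$
for some $\gamma\in\mathbb N^n$. This polynomial has degree at most $(n+1)S$, so truncating the expansion gives a circuit for it.

To find $\gamma_i$, substitute $x_i=zt^{w_i}$ and $x_l=t^{w_l}$ for $l\ne i$. The $z$-order of the image of a polynomial is at least its $x_i$-order. Equality holds for $g$, because $w$ is injective on its support. Since orders add under multiplication, equality also holds for its factor $h$. So $\gamma_i$ is the $z$-order of the image of $x^\gamma h$, which we find by bivariate interpolation.

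Multiplying by the expansion of $x^{-\gamma}$ and truncating at degree $S$ gives a circuit for $h$ over $\mathbb F'$. Since $h\in\mathbb F[x]$, simulating this circuit in a basis of $\mathbb F'$ over $\mathbb F$ gives a circuit over $\mathbb F$.

**Running time.** We have $\log_pN=O(\log S)$, so $M$ and $B_2$ are $S^{O(p\log S)}$. Every step takes time polynomial in $B_2$, $N$ and $\log|\mathbb F|$. In particular, the linear system in Step 4 needs an equation only for those exponents that occur in one of the computed normal forms. The total time is $S^{O(p\log S)}\cdot\mathrm{poly}(\log|\mathbb F|)$. ∎
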